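# A Lower Bound on the Block Size in Jacobian Splitting Algorithms for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng showed that every solvable monotone linear complementarity problem can be solved by a matrix splitting algorithm that updates one variable at a time. We ask whether the same can be done for nonlinear problems by splitting the Jacobian. We allow any linearization method whose matrix is positive definite and depends continuously on the current Jacobian alone. We require only local convergence, on those $C^\infty$ monotone complementarity problems in $n$ variables that have a unique solution and a Jacobian of norm less than one there. We show that if such a method is block triangular for a fixed partition, then some block contains at least $\lfloor n/2\rfloor$ variables. If the partition may depend on the Jacobian, a block of at least $(n-5)/2$ variables is still unavoidable. We give a two-block method that attains $\lceil n/2\rceil$. We also construct one problem in four variables on which Tseng's splitting, applied to the Jacobian, fails to converge locally for every sufficiently small stepsize. Thus his convergence condition does not extend to general linearization methods, as he suspected. It does extend, near a unique solution, if the Jacobian is Lipschitz continuous and the symmetric part of the method's matrix is held fixed.

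KEY WORDS: variational inequality, nonlinear complementarity, matrix splitting, linearization method, decomposition, lower bound.

## 1. Introduction

Let $f:\Re^n\to\Re^n$ be continuously differentiable and monotone, so that its Jacobian $f'(x)$ is positive semi-definite for all $x$. [Positive definite and positive semi-definite matrices need not be symmetric in this paper.] Given a nonempty closed convex set $X\subseteq\Re^n$, we wish to

$$\text{find } x^*\in X \text{ such that }\quad \langle f(x^*),x-x^*\rangle\ge0,\quad\forall\,x\in X. \qquad \mathrm{VI}(X,f)$$

When $X$ is the orthant $\Re^n_+$, this is the monotone complementarity problem.

We assume that $f$ is scaled so that, in the region of interest, its Jacobian lies in the set $\mathcal Q$ of $n\times n$ positive semi-definite matrices of norm less than 1. By a *rule* we mean a continuous map $D$ from $\mathcal Q$ to the $n\times n$ positive definite matrices. Each rule defines a linearization method of the kind studied by Pang and Chan [PaC82] (also see [Daf83]):

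**Jacobian Splitting (JS) Algorithm**

Iter. 0: Choose $x^0\in X$.

Iter. r+1: Let $x^{r+1}$ be the unique point of $X$ with

$$\langle D(f'(x^r))(x^{r+1}-x^r)+f(x^r),\,x-x^{r+1}\rangle\ge0,\qquad\forall\,x\in X. \tag{1.1}$$

A matrix $M$ is *block triangular* for an ordered partition $(N_1,\dots,N_q)$ of $\{1,\dots,n\}$ into nonempty sets if $M_{ij}=0$ whenever the block containing $i$ precedes the block containing $j$. The *width* of $M$ is the least $b$ such that $M$ is block triangular for some partition with blocks of size at most $b$. If $X=\Re^n_+$ and the matrix in (1.1) has width $b$, then (1.1) decomposes into a sequence of complementarity problems in at most $b$ variables each.

For affine $f$, width one is enough. Tseng [Tse89, Propositions 2 and 4] proved that if $f(x)=Qx+c$ and a solution exists, then the iteration with a fixed positive definite matrix $D$ converges whenever

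$$E=Q-D\ \text{ is symmetric}\qquad\text{and}\qquad\|I+\bar D^{-1/2}E\bar D^{-1/2}\|<2, \tag{1.2}$$

where the bar denotes the symmetric part. He also observed [Tse89, §6] that (1.2) holds, for large $\gamma$, with the triangular matrix

$$D_\gamma(Q)=\gamma I+(\text{the strictly lower triangular part of } Q-Q^T). \tag{1.3}$$

The earlier contraction conditions of [PaC82], [Daf83] cover nonlinear $f$ and variable matrices, but they require strict monotonicity. Tseng remarked [Tse89, §4] that (1.2) did not appear to admit a similar extension to general linearization methods. This raises two questions. Does (1.3) actually fail for nonlinear $f$? If so, can another triangular rule take its place?

We make only a weak demand on a rule.

**Definition.** A rule is *locally convergent* if the following holds for every $C^\infty$ monotone $f:\Re^n\to\Re^n$ such that $\mathrm{VI}(\Re^n_+,f)$ has a unique solution $x^*$ and $\|f'(x^*)\|<1$. From every $x^0\in\Re^n_+$ sufficiently close to $x^*$, the JS iterates are defined and converge to $x^*$.

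Our main result (Proposition 5) is that such a rule cannot decompose the problem much beyond cutting it in half. If it is block triangular for a fixed partition, then at most one variable lies outside the first and the last blocks. In particular, for $n\ge4$ no locally convergent rule is triangular in a fixed order. If the partition may vary with the Jacobian, the width is still at least $(n-5)/2$ for some Jacobian. Conversely, every partition into two blocks admits a locally convergent rule (Proposition 8). For even $n$ and fixed partitions, the best possible block size is therefore exactly $n/2$, whereas it is 1 for affine problems. The lower bound rests on a property shared by all locally convergent rules when $n\ge3$: as bilinear forms on the null space of $Q$, the matrices $D(Q)$ and $D(0)$ are proportional (Proposition 4).

A contrast between two and three blocks is familiar from the counterexample of Chen, He, Ye and Yuan [CHY16] for the alternating direction method of multipliers. That example is linear and concerns one algorithm. Our bound concerns all rules and, by Tseng's theorem, cannot be proved with affine examples. The closest positive results that we know are the extensions of the primal-dual iteration of [Tse89, §5], [ChP11] to saddle functions with nonlinear coupling [HaA18], [Val19], and the competitive gradient method [ScA19]. Our convergence results do not assume that $f$ comes from a saddle function. [The lower bound does not apply to methods that evaluate $f$ at additional points or retain earlier values of $f$, such as those of [Kor76], [MaT20], [SoD21]. Our main examples are $C^\infty$ but not analytic, and we make no claim about the analytic case.]

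In §2 we derive spectral conditions that a locally convergent rule must satisfy. In §3 we construct monotone functions that trap the iterates away from the solution. The lower bound is proved in §4. In §5 we return to (1.2) and (1.3), and in §6 we give the two-block algorithm.

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, $\operatorname{spr}$ is the spectral radius, and $e_i$ is the $i$-th coordinate vector. We write $M_{NN}$ for a principal submatrix and $A\oplus B$ for a block diagonal matrix, and we set

$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

The $C^k$ norm of a function is the largest supremum norm of its derivatives of orders $0,\dots,k$. We use the standard fact that the solution set of a continuous monotone variational inequality is convex.

## 2. Spectral Conditions

In §§2–4 we assume $n\ge3$. Most of our examples have an interior solution, near which (1.1) reduces to the map

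$$x\ \mapsto\ x-D(f'(x))^{-1}f(x). \tag{2.1}$$

We say that $f$ *defeats* the rule $D$ if $f$ is $C^\infty$ and monotone on $\Re^n$, $f$ vanishes at $0$ and nowhere else, $\|f'(0)\|<1$, and every neighborhood of $0$ contains an entire orbit of (2.1) that is bounded away from $0$.

A rule that is defeated is not locally convergent. Indeed, translate the zero of $f$ to $(1,\dots,1)$. It is an isolated solution of $\mathrm{VI}(\Re^n_+,f)$, hence the only solution, and the orbits of (2.1) that stay near it satisfy (1.1).

Fix a two-dimensional subspace $U$ of $\Re^n$. Choose orthonormal coordinates $x=(u,v)$, with $u\in\Re^2$ along $U$ and $v\in\Re^{n-2}$ along $U^\perp$. Let $\mathcal B$ be the open convex set of $(n-2)\times(n-2)$ positive definite matrices of norm less than 1. For a rule $D$ and $B\in\mathcal B$, put

$$D_B=D(0\oplus B),\qquad C(B)=(D_B)_{uu},\qquad T(B)=I-(D_B^{-1})_{vv}B. \tag{2.2}$$

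**Proposition 1** Let $D$ be a locally convergent rule. Then:

(a) $\operatorname{spr}\big(I-(D(Q)_{NN})^{-1}Q_{NN}\big)\le1$ for all $Q\in\mathcal Q$ and all nonempty $N\subseteq\{1,\dots,n\}$.

(b) $\operatorname{spr}T(B)<1$ for all $B\in\mathcal B$.

(c) $C(B)$ is symmetric for all $B\in\mathcal B$.

**Proof:** We use two elementary facts. First, if $M_t$ tends to a positive definite matrix as $t\downarrow0$, then $\operatorname{spr}(I-tM_t)<1$ for small $t>0$, because the eigenvalues of the limit have positive real parts. Second, a real matrix of spectral radius 1 has a real orbit that is bounded and bounded away from zero. [Use the invariant line or plane of an eigenvalue of modulus 1.]

(a) Suppose that the spectral radius exceeds 1 at $Q$. It is less than 1 at $tI$ for small $t>0$. By continuity it equals 1 at some matrix $\tilde Q$ strictly between $tI$ and $Q$, and $\tilde Q$ is positive definite. Let

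$$x^*=\sum_{i\in N}e_i,\qquad f(x)=\tilde Q(x-x^*)+\sum_{i\notin N}e_i .$$

Then $x^*$ is the unique solution of $\mathrm{VI}(\Re^n_+,f)$. For $x$ near $x^*$ and supported on $N$, define $y$, also supported on $N$, by

$$(y-x^*)_N=\big(I-(D(\tilde Q)_{NN})^{-1}\tilde Q_{NN}\big)(x-x^*)_N .$$

Then $y\ge0$, and $f(x)+D(\tilde Q)(y-x)$ is zero on $N$ and positive off $N$. Hence $y$ is the JS iterate following $x$. The second fact now gives orbits arbitrarily near $x^*$ that do not converge to it, a contradiction.

(b) Otherwise the same continuity argument gives a $B\in\mathcal B$ with $\operatorname{spr}T(B)=1$. Let $Ax$ denote the $u$-part of $D_Bx$, and let

$$f(x)=(0,Bv)+\nabla(\|Ax\|^4).$$

This function is monotone. Since $\langle f(x),x\rangle=\langle Bv,v\rangle+4\|Ax\|^4$ and $C(B)$ is invertible, it vanishes only at $0$.

The null space of $A$ is a graph over the variable $v$. On it we have $f(x)=(0,Bv)$ and $f'(x)=0\oplus B$, so the step $d$ taken by (2.1) satisfies $D_Bd=-(0,Bv)$. Hence $Ad=0$, and (2.1) acts on this null space by $v\mapsto T(B)v$. Thus $f$ defeats $D$, a contradiction.

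(c) Let $\sigma=\pm1$ and $Q_t=(t\sigma J)\oplus B$. Dividing the first two rows by $t$, we see that

$$t^{-2}\det\big(Q_t-t\mu D(Q_t)\big)\ \to\ \det(\sigma J-\mu C(B))\cdot\det B\qquad\text{as } t\downarrow0,$$

uniformly for $\mu$ in bounded subsets of the complex plane. By Hurwitz's theorem, each eigenvalue of $\sigma C(B)^{-1}J$ is a limit of numbers $\mu_t$ such that $t\mu_t$ is an eigenvalue of $D(Q_t)^{-1}Q_t$. Part (a) gives $|1-t\mu_t|\le1$, so $\operatorname{Re}\mu_t\ge0$. Thus $\sigma\operatorname{trace}(C(B)^{-1}J)\ge0$ for both signs $\sigma$. The trace is therefore zero, which means that $C(B)^{-1}$ is symmetric. Q.E.D.

Part (a) has the following consequence for a locally convergent rule:

$$Q\in\mathcal Q\text{ skew-symmetric},\quad Q_{jk}\ne0\qquad\Longrightarrow\qquad D(Q)_{jk}\ne D(Q)_{kj}. \tag{2.3}$$

To see this, take $N=\{j,k\}$. If $D(Q)_{NN}$ were symmetric, then $(D(Q)_{NN})^{-1}Q_{NN}$ would have nonzero, purely imaginary eigenvalues, contrary to (a).

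## 3. A Trapping Construction

The idea is as follows. If $f$ is a very slow rotation on $U$, then the iterates move approximately along the ellipses $\langle C(B)u,u\rangle=\text{constant}$. Here $B$ describes the action of $f$ on the other variables, and we can vary it around the origin without losing monotonicity. If this changes the shape of the ellipses, the iterates can be made to spiral outward.

In any dimension, let $\varphi$ be the radial function that vanishes on the closed unit ball and has radial derivative $\exp(-1/(\|x\|-1))$ outside it. This function is $C^\infty$ and convex, $\|\nabla\varphi\|\le1$, and its Hessian is positive definite outside the closed unit ball. Fix a number $\chi\ge1$ and put

$$a=\exp(-8\pi\chi-1),\qquad h_\sigma(u)=\sigma Ju+6\chi\nabla\varphi(u),\qquad\sigma=\pm1 .$$

We denote by $\theta$ the polar angle of $u$. With $\nu=(\cos\theta,\sin\theta)$, define

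$$m(B,\theta)=-\frac{\langle C(B)\nu,J\nu\rangle}{\langle C(B)\nu,\nu\rangle}. \tag{3.1}$$

A *loop* is a $2\pi$-periodic $C^\infty$ map $B(\cdot):\Re\to\mathcal B$. For a given loop, $\bar m$ denotes the mean of $m(B(\theta),\theta)$ over a period. We call a pair $(B(\cdot),\sigma)$ *admissible* for the rule $D$ if:

(i) each $C(B(\theta))$ is symmetric, with condition number at most $\chi$;

(ii) there is one norm $|\cdot|$ on $\Re^{n-2}$ in which every $T(B(\theta))$ has operator norm less than 1;

(iii) $\sigma\bar m<0$.

We say that $f$ *contains* the pair $(B(\cdot),\sigma)$ at scale $s\in(0,1]$ with tolerance $\varepsilon$ if there are an $\omega\in(0,\varepsilon]$ and a smooth function $G$ such that, for $a\le\|u\|\le2$ and $\|v\|\le1$,

$$s^{-1}f(su,sv)=\big(G(u)+s^2\|v\|^2u,\ B(\theta)v\big), \tag{3.2a}$$

$$\|G(u)-\omega h_\sigma(u)\|\le\varepsilon\omega,\qquad\|G'(u)\|\le\varepsilon. \tag{3.2b}$$

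**Proposition 2** Let $(B(\cdot),\sigma)$ be admissible for a rule $D$. Then there is an $\varepsilon>0$ with the following property. Suppose that a $C^\infty$ monotone function $f$ contains this pair at some scale $s$ with tolerance $\varepsilon$, and that $\tilde D$ is a rule with $\|\tilde D-D\|\le\varepsilon$ on $\mathcal Q$. Then there is a nonempty compact set $\Omega\subseteq\{as\le\|x\|\le3s\}$ on which $\|f'\|<1$ and which the map (2.1) for $\tilde D$ sends into the interior of $\Omega$.

**Proof:** Replacing $f$ by $s^{-1}f(s\,\cdot)$ merely rescales the orbits, so we work with the right hand side of (3.2a). We write $B$, $C$, $T$ for $B(\theta)$, $C(B(\theta))$, $T(B(\theta))$.

We first find an annulus into which the continuous planar vector field

$$p(u)=-C^{-1}h_\sigma(u)$$

points. By (i), $|m|\le\chi$ along the loop. Hence the periodic $C^1$ function

$$\ell(\theta)=-4\pi\chi-1+\int_0^\theta\big(m(B(t),t)-\bar m\big)\,dt$$

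takes its values in $[\log a,-1]$. Let $\mathcal A=\{u\mid\exp\ell(\theta)\le\|u\|\le2\}$.

On the outer boundary, $h_\sigma(u)=\sigma Ju+3\exp(-1)\chi u$. Since $3\exp(-1)>1$, condition (i) gives $\langle p(u),u\rangle<0$ there.

On the inner boundary, $h_\sigma(u)=\sigma Ju$. The identity $CJC=(\det C)J$ gives $p=-\sigma JCu/\det C$. Thus the derivative of $\theta$ along $p$ is $\dot\theta=-\sigma\langle C\nu,\nu\rangle/\det C$, and that of $\log\|u\|$ is $m\dot\theta$. The derivative of $\log\|u\|-\ell(\theta)$ is therefore $\bar m\dot\theta$, which is positive by (iii).

Both strict inequalities persist near the boundary and under small changes in $p$. Hence, by compactness, there is an $\eta>0$ such that

$$u\in\mathcal A,\quad\|\tilde p-p(u)\|\le\eta,\quad0<\omega\le\eta\qquad\Longrightarrow\qquad u+\omega\tilde p\in\operatorname{int}\mathcal A. \tag{3.3}$$

Next we account for the variable $v$. The continuous function $w(u)=-B^{-1}(D_B)_{vu}\,p(u)$ satisfies

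$$D_B\,(p(u),0)=-(h_\sigma(u),Bw(u)). \tag{3.4}$$

Choose $\delta>0$ so that $\|D_B^{-1}(0,Bz)\|\le\eta/2$ for all $\theta$ and all $|z|\le\delta$, and set

$$\Omega=\{\,(u,\ \omega(w(u)+z))\ \mid\ u\in\mathcal A,\ |z|\le\delta\,\}.$$

Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly over $\Omega$ and over all permitted $f$, $s$, $\omega$, $\tilde D$. On $\Omega$ we have $v=O(\omega)$, so (3.2a)-(3.2b) apply for small $\varepsilon$ and give

$$\omega^{-1}f(x)=(h_\sigma(u),\,Bw(u)+Bz)+o(1),\qquad f'(x)=0\oplus B+o(1).$$

In particular $f'(x)\in\mathcal Q$. Since $D$ is uniformly continuous on compact subsets of $\mathcal Q$, we also have $\tilde D(f'(x))=D_B+o(1)$. By (3.4), the image $(u^+,v^+)$ of $(u,v)\in\Omega$ satisfies

$$\omega^{-1}(u^+-u,\ v^+-v)=(p(u),0)-D_B^{-1}(0,Bz)+o(1).$$

The first component and (3.3) show that $u^+\in\operatorname{int}\mathcal A$ for small $\varepsilon$. The second component and the uniform continuity of $w$ on $\mathcal A$ give

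$$z^+:=\omega^{-1}v^+-w(u^+)=Tz+w(u)-w(u^+)+o(1)=Tz+o(1).$$

By (ii) and compactness, the norms of the matrices $T$ are at most some $\kappa<1$. Hence $|z^+|\le\kappa\delta+o(1)<\delta$ for small $\varepsilon$. Q.E.D.

We now place infinitely many such traps in a single monotone function. This step does not involve any rule.

**Proposition 3** Let $B_1(\cdot),B_2(\cdot),\dots$ be loops that converge to a constant $B_0\in\mathcal B$ in every $C^k$ norm. Let $\sigma_j\in\{-1,1\}$ and $\varepsilon_j>0$ be arbitrary. Then there is a $C^\infty$ monotone $f:\Re^n\to\Re^n$, vanishing exactly at $0$ and with $f'(0)=0\oplus B_0$, that contains $(B_j(\cdot),\sigma_j)$ with tolerance $\varepsilon_j$ for infinitely many $j$, at scales tending to zero.

**Proof:** We may assume $\varepsilon_j\le1$. Let $\alpha,\beta:\Re\to[0,1]$ be $C^\infty$ functions such that $\alpha=1$ on $[a,2]$, $\alpha=0$ outside $[a/2,3]$, $\beta=0$ on $(-\infty,2]$, and $\beta=1$ on $[3,\infty)$. Put

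$$Z_\sigma(u)=\sigma\beta(\|u\|)Ju+K\nabla\varphi(u).$$

The Jacobian of the first term is skew-symmetric outside the compact annulus $2\le\|u\|\le3$, and on this annulus the Hessian of $\varphi$ is positive definite. So we can fix $K$ such that $Z_\sigma$ is monotone for both signs. Moreover, $Z_\sigma$ vanishes on the unit disc, and $\|Z_\sigma(u)-\sigma Ju\|\le K+3$ everywhere.

Starting from $s_1=1$, we choose loops and scales alternately. Given $s_i$, select a loop so far along the sequence that, after renumbering it as the $i$-th, the function

$$\Gamma_i(u)=\alpha(\|u\|/s_i)\,(B_i(\theta)-B_0)$$

has $C^i$ norm at most $2^{-i}$. Renumber the signs and tolerances accordingly. Then choose $s_{i+1}>0$ with $6s_{i+1}<as_i$ and $4(K+3)s_{i+1}\le\varepsilon_is_i$. The functions $\Gamma_i$ have disjoint supports, and each vanishes near $0$. Hence $\Gamma=B_0+\sum_i\Gamma_i$ is $C^\infty$, with $\Gamma(0)=B_0$ and $\Gamma'(0)=0$.

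Next let

$$g_i(u)=2s_{i+1}Z_{\sigma_i}\big(u/(2s_{i+1})\big)+6\chi s_i\nabla\varphi(u/s_i).$$

This function is monotone, vanishes for $\|u\|\le2s_{i+1}$, and satisfies

$$\|g_i(u)-s_ih_{\sigma_i}(u/s_i)\|\le\varepsilon_is_i/2,\qquad\forall\,u\in\Re^2. \tag{3.5}$$

Choose $\omega_i\in(0,\varepsilon_i]$ successively so that, on the disc of radius 3,

$$\omega_i\|g_i\|_{C^i}\le2^{-i}\min\{\varepsilon_i,\ \varepsilon_1\omega_1s_1,\ \dots,\ \varepsilon_{i-1}\omega_{i-1}s_{i-1}\}. \tag{3.6}$$

Then $g=\sum_i\omega_ig_i$ is $C^\infty$ and monotone on that disc, with $g(0)=0$ and $g'(0)=0$. Also $\langle g(u),u\rangle>0$ for $u\ne0$, since each $\langle g_i(u),u\rangle$ is nonnegative and is positive when $\|u\|>s_i$. Define

$$F(u,v)=\big(g(u)+\|v\|^2u,\ \Gamma(u)v\big).$$

This function vanishes only at $0$, and $F'(0)=0\oplus B_0$. For $as_i\le\|u\|\le2s_i$ we have $\Gamma(u)=B_i(\theta)$, and $g_k(u)=0$ for $k<i$. By (3.6), the terms of $g$ with $k>i$ have total $C^1$ norm at most $\varepsilon_i\omega_is_i/2$, and the $i$-th term has $C^1$ norm at most $\varepsilon_i/2$. Together with (3.5), this shows that $F$ contains the $i$-th pair at scale $s_i$ with tolerance $\varepsilon_i$, where $G(u)=g(s_iu)/s_i$ and $\omega=\omega_i$.

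It remains to obtain monotonicity. For any $d=(\xi,\zeta)\in\Re^2\times\Re^{n-2}$,

$$\langle F'(u,v)d,d\rangle\ \ge\ \|v\|^2\|\xi\|^2-\big(2\|u\|+\|\Gamma'(u)\|\big)\|v\|\,\|\xi\|\,\|\zeta\|+\langle\Gamma(u)\zeta,\zeta\rangle .$$

As $u\to0$, the middle coefficient tends to zero and $\Gamma(u)$ tends to the positive definite matrix $B_0$. Hence $F'$ is positive semi-definite on a ball of radius $3R$ about $0$, for some $R\in(0,1)$. Let

$$f(x)=\big(1-\beta(\|x\|/R)\big)F(x)+K'\nabla\varphi(x/R),$$

with the first term taken as zero for $\|x\|\ge3R$. For any $K'\ge0$, the Jacobian of $f$ is positive semi-definite outside the shell $2R\le\|x\|\le3R$. For large $K'$ it is so on the shell as well. Thus $f$ is monotone on $\Re^n$ and equals $F$ for $\|x\|\le R$. Its zero at the origin is isolated, hence unique. Discarding the finitely many $i$ with $3s_i>R$ completes the proof. Q.E.D.

## 4. The Lower Bound

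Propositions 1–3 severely restrict how a locally convergent rule can depend on the Jacobian.

**Proposition 4** Let $n\ge3$ and let $D$ be a locally convergent rule. Then $D(0)$ is symmetric, and for each $Q\in\mathcal Q$ there is a $\lambda>0$ such that

$$\langle\xi,D(Q)\zeta\rangle=\lambda\langle\xi,D(0)\zeta\rangle\qquad\text{whenever}\qquad Q\xi=Q\zeta=0. \tag{4.1}$$

**Proof:** Fix a plane $U$ and a matrix $B_0\in\mathcal B$. Let $\chi$ be twice the condition number of $C(B_0)$. By Proposition 1(b), $T(B_0)$ is a strict contraction in some norm. By continuity and Proposition 1(c), every loop sufficiently near $B_0$ satisfies conditions (i) and (ii) of §3.

We claim that there are $k$ and $\eta>0$ such that $\bar m=0$ for all loops within $\eta$ of $B_0$ in the $C^k$ norm. If not, there are loops with $\bar m\ne0$ that converge to $B_0$ in every $C^k$ norm. With suitable signs, all but finitely many of them are admissible. Take their tolerances from Proposition 2. The function given by Proposition 3 then defeats $D$, a contradiction.

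We deduce that $m(B,\theta)$ is independent of $B$ near $B_0$. Decrease $\eta$ so that the ball of radius $\eta$ about $B_0$ lies in $\mathcal B$. Let $m_t$ be the convolution of $m$, in the variable $B$, with a smooth probability density supported in the ball of radius $t<\eta/3$ about zero. By the claim, $\int_0^{2\pi}m_t(B(\theta),\theta)\,d\theta=0$ for all loops within $2\eta/3$ of $B_0$. Apply this to $B+\tau Y(\theta)$, where $\|B-B_0\|<\eta/3$ and $Y$ is any smooth $2\pi$-periodic matrix function. Differentiating at $\tau=0$ gives

$$\int_0^{2\pi}\langle\nabla_Bm_t(B,\theta),Y(\theta)\rangle\,d\theta=0 .$$

Since $Y$ is arbitrary, $m_t(\cdot,\theta)$ is constant on the ball of radius $\eta/3$ about $B_0$. Letting $t\downarrow0$, we obtain the same for $m(\cdot,\theta)$.

As $\mathcal B$ is connected, $m(B,\theta)$ is independent of $B$ throughout $\mathcal B$. For symmetric $C(B)$, definition (3.1) reads

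$$m(B,\theta)=-\frac12\,\frac{d}{d\theta}\log\langle C(B)\nu,\nu\rangle,$$

so $m(B,\cdot)$ determines $C(B)$ up to a positive factor. Hence $C(B)/\operatorname{trace}C(B)$ is a constant symmetric matrix on $\mathcal B$. By continuity it has the same value for every positive semi-definite $B$ of norm less than 1, including $B=0$.

Since $U$ was arbitrary, $D(0)$ is symmetric. Now suppose that $Q\in\mathcal Q$ vanishes on $U$. Then so does the symmetric positive semi-definite matrix $\bar Q$, and hence so does $Q^T$. Thus $Q=0\oplus B$ with $B$ positive semi-definite, and (4.1) holds on $U$. The factor equals $\langle\xi,D(Q)\xi\rangle/\langle\xi,D(0)\xi\rangle$ for every nonzero $\xi\in U$. If the null space of $Q$ has dimension at least two, any two of its vectors lie in such a plane, so one factor serves for all. In lower dimensions (4.1) is trivial. Q.E.D.

We can now prove the main result. The point is that, on a middle block, (4.1) forces a symmetry that (2.3) forbids.

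**Proposition 5** Let $n\ge4$ and let $D$ be a locally convergent rule.

(a) If all the matrices $D(Q)$ are block triangular for the same partition $(N_1,\dots,N_q)$, then at most one index lies outside $N_1\cup N_q$. In particular, some block has at least $\lfloor n/2\rfloor$ elements.

(b) In any case, there is a skew-symmetric $Q\in\mathcal Q$ of rank two such that $D(Q)$ has width at least $(n-5)/2$.

**Proof:** Write $M=D(0)$. This matrix is symmetric by Proposition 4.

(a) Suppose that two distinct indices $j,k$ lie outside $N_1\cup N_q$. Pick $i\in N_1$ and $l\in N_q$. For $0\le t<1$ let

$$y=e_j+te_i,\qquad z=e_k+te_l,\qquad Q_t=(yz^T-zy^T)/2\in\mathcal Q .$$

The vectors $\xi=e_i-te_j$ and $\zeta=e_l-te_k$ lie in the null space of $Q_t$. The $(i,l)$, $(i,k)$ and $(j,l)$ entries of both $D(Q_t)$ and $M$ are zero. Hence (4.1) gives

$$t^2D(Q_t)_{jk}=\lambda_t\,t^2M_{jk},\qquad\lambda_t=\langle\xi,D(Q_t)\xi\rangle/\langle\xi,M\xi\rangle .$$

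Dividing by $t^2$ and letting $t\downarrow0$, we obtain $D(Q_0)_{jk}=\lambda_0M_{jk}$, where $\lambda_0=D(Q_0)_{ii}/M_{ii}$.

Repeat the argument with $y=e_j+te_l$, $z=e_k+te_i$, $\xi=e_i-te_k$ and $\zeta=e_l-te_j$. The limits $Q_0$ and $\lambda_0$ are the same as before, and we obtain $D(Q_0)_{kj}=\lambda_0M_{kj}$. Thus $D(Q_0)_{jk}=D(Q_0)_{kj}$, contrary to (2.3).

(b) We take $Q=yz^T-zy^T$, with $y,z\in\Re^n$ to be chosen. For each three-element index set $N$, let $\xi^N$ be the cross product of $y_N$ and $z_N$, extended by zeros. Then $Q\xi^N=0$.

If $N$ and $N'$ are disjoint, then by varying $y$ and $z$ we can prescribe the entries of $\xi^N$ on $N$ and of $\xi^{N'}$ on $N'$ arbitrarily. So $\langle\xi^N,M\xi^{N'}\rangle$ is a nonzero polynomial in $(y,z)$ unless the submatrix $M_{NN'}$ is zero. Avoiding the zeros of finitely many nonzero polynomials, we choose small $y,z$ such that $Q\in\mathcal Q$, all off-diagonal entries of $Q$ are nonzero, and

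$$\langle\xi^N,M\xi^{N'}\rangle=0\quad\Longrightarrow\quad M_{NN'}=0,\qquad\text{for all disjoint triples } N,N'. \tag{4.2}$$

The three entries of $\xi^N$ on $N$ are off-diagonal entries of $Q$, so they are nonzero.

Let $b$ be the width of $D(Q)$, and suppose that $n\ge2b+6$. Take a partition that attains this width. Let $S_1$ be the shortest initial union of blocks with at least three elements, and let $S_3$ be the shortest such final union. Each has at most $b+2$ elements. Hence they are disjoint, and the set $S_2$ of remaining indices has at least two elements. The matrix $D(Q)$ is block triangular for $(S_1,S_2,S_3)$.

Let $N,N'$ be triples such that either $N\subseteq S_1$ and $N'\subseteq S_2\cup S_3$, or $N\subseteq S_1\cup S_2$ and $N'\subseteq S_3$. Then $\langle\xi^N,D(Q)\xi^{N'}\rangle=0$, so (4.1) and (4.2) give $M_{NN'}=0$. Hence $M$ is also block triangular for $(S_1,S_2,S_3)$.

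Finally, take any $j,k\in S_2$. Let $N$ consist of $j$ and two elements of $S_1$, and let $N'$ consist of $k$ and two elements of $S_3$. When (4.1) is applied to $\xi^N$ and $\xi^{N'}$, only the $(j,k)$ term survives on each side. Thus $D(Q)_{jk}=\lambda M_{jk}$ for all $j,k\in S_2$. Since $M$ is symmetric, this contradicts (2.3). Therefore $n\le2b+5$. Q.E.D.

[By part (b), for $n\ge8$ no locally convergent rule has width one at every $Q$, even if the order of the variables is chosen after seeing the Jacobian.]

## 5. Application to Tseng's Convergence Condition

The matrix $E=Q-D_\gamma(Q)$ given by (1.3) is symmetric. Whenever $E$ is symmetric, $\bar D+E=\bar Q$, so the inequality in (1.2) can be written as

$$\|\bar D^{-1/2}\bar Q\bar D^{-1/2}\|<2. \tag{5.1}$$

Let $n=4$. The symmetric part of $D_\gamma(Q)-\gamma I$ has the same Frobenius norm as the skew-symmetric part of $Q$, and this is less than 2 on $\mathcal Q$. Hence, for $\gamma\ge3$, $D_\gamma$ is a rule and the left side of (5.1) is at most $1/(\gamma-2)$. Thus (1.2) holds on all of $\mathcal Q$.

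By Proposition 5(a), each of these rules fails on some problem. We now show that one problem serves for all of them, so the failure cannot be cured by adapting the stepsize $1/\gamma$ to $f$.

**Proposition 6** There is a $C^\infty$ monotone function $f:\Re^4\to\Re^4$ that defeats $D_\gamma$ for every $\gamma\ge3$.

**Proof:** Take the basis $(e_1-e_3)/\sqrt2$, $(e_2-e_4)/\sqrt2$ for $U$ and the basis $(e_1+e_3)/\sqrt2$, $(e_2+e_4)/\sqrt2$ for $U^\perp$. Let $B=I/2+tJ$ with $|t|\le1/2$. Writing the first matrix below in the original coordinates, we have

$$D_\gamma(0\oplus B)=\begin{bmatrix}\gamma&0&0&0\\ t&\gamma&0&0\\ 0&-t&\gamma&0\\ t&0&t&\gamma\end{bmatrix},\qquad C(B)=\begin{bmatrix}\gamma&t/2\\ t/2&\gamma\end{bmatrix},\qquad m(B,\theta)=-\frac{t\cos2\theta}{2\gamma+t\sin2\theta}.$$

For $j\ge3$, consider the loop $B_j(\theta)=I/2+\tau_j(\cos2\theta)J$, where $0<\tau_j\le1/j$. For every $\gamma\ge3$ it satisfies (i) with $\chi=2$. It also has $\bar m<0$, so (iii) holds with $\sigma=1$. Since $T(I/2)=(1-1/(2\gamma))I$, we can take $\tau_j$ so small that (ii) holds in the Euclidean norm for all $\gamma\in[3,j]$.

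For each $\gamma\in[3,j]$, Proposition 2 gives a tolerance that is also valid for all nearby values of $\gamma$. By compactness, one tolerance $\varepsilon_j$ is valid on all of $[3,j]$. Apply Proposition 3 to these loops and tolerances. Every $\gamma\ge3$ belongs to $[3,j]$ for all large $j$, so the resulting function defeats $D_\gamma$. Q.E.D.

[Each set $\Omega$ is mapped into its interior, so it remains invariant when $f(x)$ is replaced by $f(x)+\mu x$ with $\mu>0$ small. Hence, even among strongly monotone problems, the radius of convergence for $D_\gamma$ has no positive lower bound that depends only on local upper bounds for the derivatives of $f$.]

Thus (1.2), imposed at every point, does not ensure the convergence of a linearization method. Notice that the symmetric part of (1.3) varies with $Q$. The next result shows that, when the Jacobian is Lipschitz continuous and the solution is unique, this variation is the only obstacle to local convergence.

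If $Q-D$ is symmetric and $\bar D$ equals a fixed matrix $M$, then necessarily

$$D(Q)=M+(Q-Q^T)/2. \tag{5.2}$$

This matrix is positive definite for every $Q$, so no scaling of $f$ is needed here. For unconstrained zero-sum games and $M=\gamma I$, (5.2) gives the competitive gradient method, whose local convergence is proved in [ScA19] under a nondegeneracy assumption. We need no such assumption.

**Proposition 7** Let $X$ be closed and convex, and let $f$ be monotone on $\Re^n$ with a locally Lipschitz continuous Jacobian. Suppose that $\mathrm{VI}(X,f)$ has a unique solution $x^*$. Let $M$ be symmetric positive definite, and suppose that (5.1) holds with $\bar D=M$ and $Q=f'(x^*)$. Then the iteration (1.1) with (5.2) converges to $x^*$ from every $x^0\in X$ sufficiently near $x^*$.

**Proof:** After the change of variables $x\mapsto M^{1/2}(x-x^*)$, with $f$ multiplied by $M^{-1/2}$, we may assume $M=I$ and $x^*=0$. The length $\alpha(x)$ of the step taken from $x\in X$ is continuous in $x$ and vanishes only at $0$. Choose $c,\Lambda,R>0$ so that, on the ball $\|x\|\le R$, the symmetric part of $f'$ has norm at most $2-c$, the Jacobian is Lipschitz with modulus $\Lambda$, and $\alpha\le1$. Let $\kappa=1+(\Lambda+1)^2/(2c)$, and decrease $R$ so that $\kappa R\le1$.

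Write $d^r=x^{r+1}-x^r$, $\alpha_r=\|d^r\|$ and $\delta_r=\|d^r-d^{r-1}\|$. We may assume that no $\alpha_r$ is zero. Suppose that $x^{r-1}$ and $x^r$ lie in the ball. Take $x=x^r$ in the inequality defining $x^{r+1}$, take $x=x^{r+1}$ in the one defining $x^r$, and add. This gives

$$\langle d^r-d^{r-1}+Sd^{r-1}+Ad^{r-1},\ d^r\rangle\le0 .$$

Here $S$ is the mean of the symmetric part of $f'$ over the segment $[x^{r-1},x^r]$, and $A$ is the mean of the skew-symmetric part minus its value at $x^{r-1}$. Since $S$ is positive semi-definite, polarization gives $\langle Sd^{r-1},d^r\rangle\ge-(2-c)\delta_r^2/4$. Since $A$ is skew-symmetric with $\|A\|\le\Lambda\alpha_{r-1}/2$, we have $|\langle Ad^{r-1},d^r\rangle|\le\Lambda\alpha_{r-1}^2\delta_r/2$. Therefore

$$\alpha_r^2\le\alpha_{r-1}^2-c\,\delta_r^2/2+\Lambda\alpha_{r-1}^2\delta_r .$$

Also,

$$\langle x^r,d^r\rangle-\langle x^{r-1},d^{r-1}\rangle=\alpha_{r-1}^2+\langle x^r,d^r-d^{r-1}\rangle\ge\alpha_{r-1}^2-R\delta_r .$$

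Let $W_r=\log\alpha_r^2-\kappa\langle x^r,d^r\rangle$. The last two inequalities and $\log t\le t-1$ give

$$W_r-W_{r-1}\ \le\ -\frac{c\,\delta_r^2}{2\alpha_{r-1}^2}+(\Lambda+1)\delta_r-\kappa\alpha_{r-1}^2\ \le\ -\alpha_{r-1}^2 .$$

Since $\kappa|\langle x^r,d^r\rangle|\le1$ on the ball, it follows that

$$\alpha_r^2\le\alpha_0^2\exp\Big(2-\sum_{k<r}\alpha_k^2\Big) \tag{5.3}$$

as long as $x^0,\dots,x^r$ lie in the ball.

Choose $\eta\in(0,R/2)$ with $\alpha(x)\ge\eta$ for all $x\in X$ such that $R/2\le\|x\|\le R$. Take $x^0$ in the ball and so near $0$ that $3\alpha_0<\eta$. If $x^0,\dots,x^r$ lie in the ball, then (5.3) gives $\alpha_r<\eta$. Hence $\|x^r\|<R/2$ and $\|x^{r+1}\|<R$. By induction, (5.3) holds for all $r$. If $\sum_k\alpha_k^2$ is finite, then $\alpha_r\to0$, and if it is infinite, then (5.3) gives the same conclusion. Hence $x^r\to0$. Q.E.D.

## 6. A Two-Block Algorithm

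The matrix (5.2) is in general not block triangular, so it does not show that the lower bound is sharp. For that purpose, split the variables into any two groups, let $P$ be the orthogonal projection onto the first group, and consider

$$D(Q)=\gamma I+(I-P)Q+QP=\begin{bmatrix}\gamma I+Q_{11}&0\\ 2Q_{21}&\gamma I+Q_{22}\end{bmatrix}. \tag{6.1}$$

For the affine saddle point problems of [Tse89, §5], this is the choice $F'=G$, $F''=H$ suggested there. For other $Q$, the matrix $Q-D(Q)$ need not be symmetric. The proof below uses a squared distance corrected by a coupling term, as do the analyses of primal-dual methods in [ChP11], [HaA18], [Val19]. Since no saddle function is available, we build the correction from $f$ itself.

**Proposition 8** Let $X$ be closed and convex, let $f$ be monotone on $\Re^n$, and let $x^*$ solve $\mathrm{VI}(X,f)$. Suppose that, on the ball of radius $R\in(0,\infty]$ about $x^*$, $\|f'\|<1$ and $f'$ is Lipschitz continuous with modulus $\Lambda$. If

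$$\gamma\ge6,\qquad8\|x^0-x^*\|\le R,\qquad15\Lambda\|x^0-x^*\|\le\gamma-5,$$

then the iteration (1.1) with (6.1) converges to a solution of $\mathrm{VI}(X,f)$. In particular, (6.1) with $\gamma=6$ is a locally convergent rule.

**Proof:** We have $D(Q)=\gamma I+Q+(QP-PQ)$ and $\|QP-PQ\|\le\|Q\|$. Hence, on $\mathcal Q$,

$$\langle D(Q)y,y\rangle\ge(\gamma-1)\|y\|^2,\qquad\|D(Q)\|\le\gamma+2 .$$

In particular, (6.1) is a rule. Assume $x^*=0$, and put $g=f-f(0)$ and $\rho=\sqrt2\,\|x^0\|$. Then $5\rho\le R$ and $10\Lambda\rho\le\gamma-5$. Define

$$V(x)=\gamma\|x\|^2/2-\langle Pg(x),x\rangle .$$

On the ball of radius $R$ we have

$$(\gamma-2)\|x\|^2/2\le V(x)\le(\gamma+2)\|x\|^2/2. \tag{6.2}$$

Let $x$ be an iterate with $\|x\|\le\rho$, and let $y$ be the next iterate. Put $d=y-x$, $z=y+Pd$ and $Q=f'(x)$. Combining (1.1), tested at $0$, with $\langle f(0),y\rangle\ge0$ gives

$$\langle g(x)+D(Q)d,\ y\rangle\le0. \tag{6.3}$$

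Hence $(\gamma-1)\|y\|\le(\gamma+3)\|x\|$, so that $\|y\|\le2\rho$ and $\|z\|\le5\rho$. Since $\|z-x\|\le2\|d\|$, expanding $g(z)$ and $g(y)$ about $x$ yields

$$g(x)+D(Q)d=\gamma d+g(z)-P\big(g(y)-g(x)\big)+w,\qquad\|w\|\le5\Lambda\|d\|^2/2 .$$

Substitute this in (6.3) and use the identities

$$\begin{aligned}
\langle d,y\rangle&=(\|y\|^2-\|x\|^2+\|d\|^2)/2,\\
\langle g(z),y\rangle&=\langle g(z),z\rangle-\langle g(z),Pd\rangle,\\
\langle Pg(x),y\rangle&=\langle Pg(x),x\rangle+\langle g(x),Pd\rangle .
\end{aligned}$$

We obtain

$$V(y)-V(x)+\gamma\|d\|^2/2+\langle g(z),z\rangle\ \le\ \langle g(z)-g(x),Pd\rangle-\langle w,y\rangle\ \le\ (2+5\Lambda\rho)\|d\|^2 .$$

By monotonicity, $\langle g(z),z\rangle\ge0$. [The point $z$ may lie outside $X$.] Therefore

$$V(y)\le V(x)-\|d\|^2/2. \tag{6.4}$$

Since $(\gamma+2)/(\gamma-2)\le2$, induction using (6.2) and (6.4) shows that

$$\|x^r-x^*\|\le\sqrt2\,\|x^0-x^*\|,\qquad\forall\,r, \tag{6.5}$$

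and that $x^{r+1}-x^r\to0$. Thus $\{x^r\}$ has a cluster point $x^\infty$, which is a solution by (1.1). The hypotheses of the proposition hold again with $x^\infty$ in place of $x^*$, with $R/2$ in place of $R$, and with any iterate sufficiently near $x^\infty$ in place of $x^0$. Applying (6.5) from such iterates shows that the whole sequence converges to $x^\infty$. Q.E.D.

Taking groups of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$ gives a locally convergent rule of width at most $\lceil n/2\rceil$. For fixed partitions, this matches Proposition 5(a) exactly when $n$ is even and to within one variable when $n$ is odd. By Proposition 5(b), letting the partition depend on the Jacobian can save at most two variables.

**References**

[ChP11] Chambolle, A. and Pock, T., "A First-Order Primal-Dual Algorithm for Convex Problems with Applications to Imaging," *J. Math. Imaging & Vision*, 40 (2011), 120-145.

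[CHY16] Chen, C., He, B., Ye, Y., and Yuan, X., "The Direct Extension of ADMM for Multi-block Convex Minimization Problems is Not Necessarily Convergent," *Math. Prog.*, 155 (2016), 57-79.

[Daf83] Dafermos, S., "An Iterative Scheme for Variational Inequalities," *Math. Prog.*, 26 (1983), 40-47.

[HaA18] Hamedani, E. Y. and Aybat, N. S., "A Primal-Dual Algorithm for General Convex-Concave Saddle Point Problems," arXiv:1803.01401 (2018).

[Kor76] Korpelevich, G. M., "The Extragradient Method for Finding Saddle Points and Other Problems," *Ekonomika i Mat. Metody*, 12 (1976), 747-756.

[MaT20] Malitsky, Y. and Tam, M. K., "A Forward-Backward Splitting Method for Monotone Inclusions Without Cocoercivity," *SIAM J. Optim.*, 30 (2020), 1451-1472.

[PaC82] Pang, J.-S. and Chan, D., "Iterative Methods for Variational and Complementarity Problems," *Math. Prog.*, 24 (1982), 284-313.

[ScA19] Schäfer, F. and Anandkumar, A., "Competitive Gradient Descent," arXiv:1905.12103 (2019).

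[SoD21] Song, C. and Diakonikolas, J., "Cyclic Coordinate Dual Averaging with Extrapolation," arXiv:2102.13244 (2021).

[Tse89] Tseng, P., "Further Applications of a Splitting Algorithm to Decomposition in Variational Inequalities and Convex Programming," LIDS Report P-1866, M.I.T., Cambridge, MA (1989); *Math. Prog.*, 48 (1990), 249-263. [Our section and proposition numbers refer to the report.]

[Val19] Valkonen, T., "First-Order Primal-Dual Methods for Nonsmooth Nonconvex Optimisation," arXiv:1910.00115 (2019).
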